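# Local Separation of Priors and Almost Sure Robustness under Misspecified Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith showed that, under a tail condition, posteriors that concentrate at a point merge in variation whenever the ratio of their priors is continuous there, whatever the likelihood. We determine how far continuity can be relaxed for random samples. The parameter is scalar, the model is smooth but possibly wrong, the Kullback–Leibler divergence has a well separated minimum at $0$ of finite order $2m$, and one prior is continuous and positive at $0$.

The posteriors merge almost surely in all such models if and only if, for every $K$, the prior ratio is asymptotically constant in mean across all intervals of radius $r^K$ centred within $r$ of $0$. This is necessary already in the Cauchy location model.

Suppose also that the log prior ratio varies slowly enough near $0$, and that the first three derivatives of the log likelihood have nonsingular covariance. Then the variation distance tends to zero in probability, but its upper limit is almost surely $2\tanh(\omega/4)$. Here $\omega$ is the limiting density ratio separation of the priors on the annuli $r^{\max(1,m-2)}\le|\theta|\le r$. In these models horseshoe and normal priors fail to merge almost surely exactly when $m\ge4$.

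## 1 Introduction

An analyst works with a *functioning* prior density $f_0$ in place of a *genuine* prior density $g_0$. After $n$ observations the posteriors are $f_n$ and $g_n$, and we compare them by $d_V(f_n,g_n)=\int|f_n-g_n|\in[0,2]$. Write $u=g_0/f_0$ and $h=\log u$. Smith [12] localised the density ratio separation of [5] to a set $A$:
$$d^L_A(f_0,g_0)=\sup_A h-\inf_A h .$$
This quantity is unchanged by updating with a positive likelihood, and by conditioning on $A$. He deduced that $d_V(f_n,g_n)\to0$ if $f_n$ concentrates at $\theta_0$, a tail condition holds, and the separation on small balls about $\theta_0$ tends to zero. The theory was developed further in [13, 14].

Theorem 34 of [12] is a partial converse. It uses likelihoods that are indicators of sets chosen to fit the two priors. This leaves open how much of the condition is needed when the model is smooth and nobody chooses the data.

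The standard results for random samples do not answer this. The merging theorem of [2] holds under the Bayesian's own law for the data. The almost sure normal approximation of [10] allows a wrong model, but assumes a continuous prior and a nonsingular Hessian. Recurrence of random walks is known to make posteriors and estimators oscillate between distinct Kullback–Leibler minimisers [1, 8], and [9] studies almost sure selection among minimisers in singular models. In our setting the minimiser is unique, and in our examples both posteriors converge to it. The extra local maxima of the Cauchy likelihood counted in [11] are also a different phenomenon, since our two peaks both carry mass and approach each other. Finally, [15] examines the local mass of priors such as the horseshoe for fixed data.

We show that a random sample does part of the work of Smith's adversary. At a flat minimum, the first two Taylor coefficients of the log likelihood form a planar random walk. Because this walk is recurrent, the posterior infinitely often places a very narrow peak at a prescribed point and a second peak much further out. This exposes the discontinuities of $u$ that are visible at a polynomial resolution.

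Section 2 describes the models and Section 3 the separations. Section 4 states the two main results. Theorem 7 gives upper and lower bounds for an arbitrary genuine prior, and yields a necessary and sufficient condition for almost sure merging across all the models. Theorem 9 gives the exact upper limit of $d_V$ for slowly varying log ratios in full rank models. Section 5 has examples, and the main proofs are in the Appendix.

## 2 Random samples and flat minima

Let $\Theta$ be an open interval containing $0$. Let $X_1,X_2,\dots$ be independent with law $Q$, which need not belong to the model $\{p(x|\theta)\}$. We assume $p>0$ and put
$$\ell(x,\theta)=\log\frac{p(x|\theta)}{p(x|0)},\qquad L_n(\theta)=\sum_{i\le n}\ell(X_i,\theta),\qquad W(\theta)=-\mathbb E\,\ell(X_1,\theta).$$
Throughout, $f_0$ is continuous and positive at $0$. Capitals $F_n,G_n$ denote the posterior distributions.

**Definition 1** The model has *order $2m$* under $Q$ if the following hold.

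- (A1) On some interval $[-\rho_0,\rho_0]$ the function $\ell(x,\cdot)$ is smooth, and for each $j$ the variable $\sup_{|\theta|\le\rho_0}|\partial_\theta^j\ell(X_1,\theta)|$ has all moments finite.
- (A2) $W(\theta)\sim b\theta^{2m}$ as $\theta\to0$, where $b>0$.
- (A3) For each $\rho>0$, almost surely $\limsup_n n^{-1}\sup_{|\theta|\ge\rho}L_n(\theta)<0$.

It has *full rank* if $(\partial_\theta\ell,\partial_\theta^2\ell,\partial_\theta^3\ell)(X_1,0)$ has nonsingular covariance.

Both posteriors are then almost surely defined for large $n$. They are symmetric functions of the sample, so by the Hewitt–Savage law
$$D=\limsup_{n\to\infty}d_V(f_n,g_n)$$
is almost surely constant.

**Example 2 (Cauchy location)** Let $p(x|\theta)=\pi^{-1}(1+(x-\theta)^2)^{-1}$. We claim that the model has finite order under every $Q$ for which $0$ is the unique minimiser of $W$.

The derivatives of $\ell$ are bounded, which gives (A1). Next, $|\ell(x,\theta)|\le2\log(1+|\theta|)$, so dominated convergence gives $W(\theta)\sim2\log|\theta|$ at infinity. Since $W$ is analytic and not constant, (A2) holds for some $m$. For $\theta\neq0$ the function $\ell(\cdot,\theta)$ has at most two turning points, so its total variation is at most $12\log(1+|\theta|)$. Integration by parts and the Glivenko–Cantelli theorem give
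$$|n^{-1}L_n(\theta)+W(\theta)|\le o(1)\log(1+|\theta|)$$
uniformly in $\theta$, and (A3) follows.

Every order occurs. Put $R=2m$ and $\xi_j=(2j-1)\pi/(2m)$. Let $Q_m$ be the equal mixture of the $m$ Cauchy laws with locations $R\cos\xi_j$ and scales $R\sin\xi_j-1\ge1$, for $1\le j\le m$. If $X$ is Cauchy with location $a$ and scale $s$, the Poisson formula gives
$$\mathbb E\log(1+(X-\theta)^2)=\log((\theta-a)^2+(1+s)^2).$$
The numbers $Re^{\pm i\xi_j}$ are the roots of $\theta^{2m}+R^{2m}$. Hence under $Q_m$
$$W(\theta)=m^{-1}\log\bigl(1+(\theta/R)^{2m}\bigr),$$
and the order is $2m$. Finally, $\partial_\theta^j\ell(x,0)=2(j-1)!\,\mathrm{Re}\,(x+i)^{-j}$ is a rational function with poles of order exactly $j$. No nontrivial linear combination of these functions is constant, and $Q_m$ has a positive density. So the model has full rank.

## 3 Two weaker local separations

The first separation ignores features of $u$ that are much narrower than a given width $w$.

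**Definition 3** For small $0<w\le r$ and for $K\ge1$ let
$$\Delta(r,w)=\inf_{\gamma>0}\ \sup_{|a|\le r}\ \frac1{2w}\int_{a-w}^{a+w}|\gamma u(\theta)-1|\,d\theta,\qquad \Delta_K=\limsup_{r\to0}\Delta(r,r^K).$$

Always $\Delta(r,w)\le1$. Also $\Delta(r,w)\le\exp d^L_{[-2r,2r]}(f_0,g_0)-1$, so the condition of [12] implies that every $\Delta_K$ vanishes.

**Lemma 4** *If $w'\le w$ and $r'\ge r+w$ then $\Delta(r,w)\le2\Delta(r',w')$.*

**Proof.** An interval of radius $w$ is the union of at most $2w/w'$ subintervals of radius $w'$. If its centre is in $[-r,r]$, their centres are in $[-r',r']$. ∎

The second separation is Smith's own, with the middle of the ball removed.

**Definition 5** For $\kappa\ge1$ let $A(r,\kappa)=\{\theta:r^\kappa\le|\theta|\le r\}$ and
$$\omega(\kappa)=\limsup_{r\to0}d^L_{A(r,\kappa)}(f_0,g_0).$$
Let $\varpi(\delta)$ be the upper limit of $|h(\theta)-h(\theta')|$ as $\theta,\theta'\to0$ subject to $\bigl|\log|\theta|/\log|\theta'|-1\bigr|\le\delta$. Call $h$ *tame* if it is finite on a punctured neighbourhood of $0$ and $\varpi(\delta)\to0$ as $\delta\to0$.

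Functions continuous at $0$ are tame, and so is $\log\log(1/|\theta|)$. If $h$ is tame, chaining through the points $r^{(1+\delta)^j}$ gives
$$|h(\theta)|=O\bigl(\log\log(1/|\theta|)\bigr).\tag{1}$$
The function $\omega$ is then finite and continuous, and $\omega(1)=0$.

## 4 Variation distance under random sampling

### 4.1 Posteriors with two peaks

Both lower bounds rest on the following proposition. Write $\varphi$ for the standard normal density and put
$$\tau_n=n^{-1/(4m-6)}.$$

**Proposition 6** *Let the model have full rank and order $2m\ge8$. Fix $q\in(0,1)$, $\delta>0$ and disjoint blocks of integers $[N_i,N_i^{1+\delta}]$ with $N_i\to\infty$. For each $n$ in a block, fix a point $a_n$ and a Borel set $H_n\subseteq[1,1+1/m]$ of measure at least $1/(2m)$. Suppose that $a_n=o(\tau_n)$.*

*Then with positive probability there are infinitely many $n$ in the blocks, and numbers $\beta_n\in H_n$, along which*
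$$\sigma_nf_n(a_n+\sigma_nx)\to q\varphi(x),\qquad \sigma_n'f_n(\beta_n\tau_n+\sigma_n'x)\to(1-q)\varphi(x),\tag{2}$$
*uniformly for $x$ in compact sets. Here*
$$\sigma_n=\frac{\beta_n^{1-m}\,\tau_n^{m-2}}{\sqrt{2b(2m-3)}},\qquad\sigma_n'=\frac{\sigma_n}{\sqrt{m-1}}.$$

**Proof.** See the Appendix. ∎

The proposition imposes two fine constraints on the sample: the position of the inner peak and the balance between the peaks. The outer position is left to chance. Notice that the blocks may be arbitrarily sparse.

### 4.2 Arbitrary genuine priors

**Theorem 7** *Let the model have order $2m$, and let $g_0$ be any probability density.*

*(i) $D\le2\Delta_K$ for every $K>m$.*

*(ii) If the model has full rank, then $D\ge\Delta_K/48$ for every $1\le K<m-2$.*

**Proof.** See the Appendix. ∎

Combining this with Example 2 gives the condition that replaces continuity.

**Corollary 8** *For $f_0$ continuous and positive at $0$, and any $g_0$, the following are equivalent.*

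*(a) $\Delta_K=0$ for every $K\ge1$.*

*(b) $d_V(f_n,g_n)\to0$ almost surely in every model of finite order.*

*(c) $d_V(f_n,g_n)\to0$ almost surely in the Cauchy location model under each $Q_m$.*

*Moreover, the supremum of $D$ over the models in (b), or over those in (c), lies between $\frac1{48}\sup_K\Delta_K$ and $2\sup_K\Delta_K$.*

### 4.3 The exact upper limit

**Theorem 9** *Let the model have full rank and order $2m$, let $h$ be tame, and put $\kappa=\max(1,m-2)$. Then $d_V(f_n,g_n)\to0$ in probability, and almost surely*
$$\limsup_{n\to\infty}d_V(f_n,g_n)=2\tanh\frac{\omega(\kappa)}4 .$$

**Proof.** See the Appendix. ∎

The function $2\tanh(\cdot/4)$ comes from the sharp inequality of Cohen and Fausti [4, Section 5]. For probability densities $f,g$ on a set $A$, it states that
$$d_V(f,g)\le2\tanh\bigl(d^L_A(f,g)/4\bigr).\tag{3}$$
Theorem 9 identifies the sets on which (3) should be applied, and shows that a random sample asymptotically attains it.

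## 5 Examples

**Example 10 (The horseshoe)** Let $f_0$ be normal and let $g_0$ be the horseshoe density of [3]. This is proportional to $e^{\theta^2/2}E_1(\theta^2/2)$, where $E_1$ is the exponential integral. Thus $h(\theta)=\log\log(1/|\theta|)+\text{const}+o(1)$, which is tame with $\omega(\kappa)=\log\kappa$.

Take the Cauchy likelihood and data from $Q_m$. Both posteriors converge weakly to the point mass at $0$ almost surely, and they merge in probability. For $m\le3$ they merge almost surely. For $m\ge4$, almost surely,
$$\limsup_{n\to\infty}d_V(f_n,g_n)=2\,\frac{\sqrt{m-2}-1}{\sqrt{m-2}+1}.$$
This equals $6-4\sqrt2\approx0.34$ for the four-component mixture $Q_4$. It tends to the largest possible value, $2$, as $m\to\infty$.

**Example 11 (A harmless discontinuity)** Let $u\propto2+\sin\log\log\log(1/|\theta|)$ near $0$. The separation $d^L$ is $\log3$ on every small ball about $0$, so the condition of [12] fails.

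However, consider an interval of radius $r^K$ centred in $[-r,r]$. All but a fraction $r$ of it lies in $\{r^{K+1}\le|\theta|\le2r\}$, where $u$ is constant up to $o(1)$. So every $\Delta_K$ is zero, and the posteriors merge almost surely in every model of finite order.

**Example 12 (Sparse bumps)** Fix $L>1$ and a positive sequence with $r_{j+1}\le r_j^2$ and $r_1<1/2$. Let $u\propto1+\mathbf 1_E$, where $E=\bigcup_j[r_j,r_j+r_j^L]$.

Since $|E\cap[-2r,2r]|=O(r^L)$, we have $\Delta_K=0$ for $K<L$. For $K>L$, taking $r=2r_j$ gives $\Delta_K\ge\inf_\gamma\max(|\gamma-1|,|2\gamma-1|)=1/3$. So the posteriors merge almost surely if $m<L$. In a full rank model with $m>L+2$ we have $D\ge1/144$, however fast $r_j$ decreases.

**Example 13 (Smooth priors)** Let $h$ be differentiable at $0$ with $h'(0)\ne0$, as for two normal priors with equal variances and different means. In a full rank model with $m\ge4$, apply Proposition 6 with $a_n=0$.

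The values of $h$ on the two peaks differ by a multiple of $\tau_n$ that is bounded away from zero. Since $g_n/f_n\propto u$, this gives $d_V(f_n,g_n)\ge c\tau_n$ along the subsequence. By the Hewitt–Savage law, $\limsup n^{1/(4m-6)}d_V(f_n,g_n)>0$ almost surely. So even for smooth priors and the Cauchy likelihood, no polynomial rate of merging holds almost surely under every $Q_m$.

## 6 Discussion

For smooth scalar models of finite order and random samples, the condition of [12] can be weakened to continuity at every polynomial resolution. It cannot be weakened further if it is to cover all such models. In the full rank models of Theorem 9 the horseshoe falls on the wrong side of this line once $m\ge4$, although convergence in probability gives no warning.

The results have three limitations. First, they concern a scalar parameter. Second, flat minima are not generic. They matter here because the aim of [12] is a guarantee that does not depend on the law of the data. Third, for one fixed model and a ratio that is not tame, Theorem 7 leaves a gap between the exponents $m-2$ and $m$. Corollary 8 and Theorem 9 are unaffected by this gap.

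## 7 Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. In almost sure statements they may depend on the sample path.

### 7.1 Reduction to a polynomial

Put $r_n=n^{-1/(4m)}$ and $I_n=[-r_n,r_n]$. Let $P_n$ and $T$ be the Taylor polynomials of degree $4m$ at $0$ of $L_n$ and $W$. Write $P_n+nT=\sum_{j=1}^{4m}S_{n,j}\theta^j$. Then $S_n=(S_{n,j})_j$ is a centred random walk whose steps have all moments finite.

**Lemma 14** *In a model of order $2m$ the following hold almost surely.*

*(i) $S_n=O(n^{1/2+\eta})$ for each $\eta>0$. Each derivative of $L_n$ is $O(n)$ uniformly on $[-\rho_0,\rho_0]$, and $\sup_{I_n}|L_n-P_n|\to0$.*

*(ii) If $0<\eta<1/2$ and $\rho=n^{-(1/2-\eta)/(2m-1)}$, then $\sup_{|\theta|\ge\rho}L_n\le-cn\rho^{2m}$ for large $n$. In particular $L_n\le-c\sqrt n$ outside $I_n$, and $F_n(I_n)\to1$.*

*(iii) On an enlarged probability space there is a standard Gaussian random walk $Y(n)$ in $\mathbb R^{4m}$ such that*
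$$\sup_{I_n}|L_n-P_{n,Y(n)}|\to0,\qquad\text{where }P_{n,y}=\sum_iy_i\pi_i-nT.$$
*Here the $\pi_i$ are fixed polynomials with $\pi_i(\theta)=e_i\theta^i+O(\theta^{i+1})$. Under full rank, $e_1,e_2,e_3>0$.*

**Proof.** (i) The first two claims follow from the law of the iterated logarithm and the strong law. The Taylor remainder on $I_n$ is $O(nr_n^{4m+1})=O(r_n)$.

(ii) By (i) and (A2), on a small fixed interval $|\theta|\le\rho_1$,
$$L_n(\theta)\le Cn^{1/2+\eta/2}|\theta|-\tfrac b2n\theta^{2m}.$$
For $|\theta|\ge\rho$ we have $n\theta^{2m}\ge n^{1/2+\eta}|\theta|$, so the last term dominates. Beyond $\rho_1$ use (A3). The choice $\eta=1/(4m)$ gives $\rho=r_n$. Finally $L_n\ge-C$ on $[-1/n,1/n]$, so $\int f_0e^{L_n}\ge c/n$.

(iii) We use Einmahl's strong approximation [6]. A centred random walk in $\mathbb R^k$ whose steps have a finite moment of order $\nu>3$ can be coupled with a Gaussian walk of the same covariance so that the difference is almost surely $O(n^{1/\nu})$.

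Write the covariance of $S_1$ as $\Lambda\Lambda^{\mathsf T}$, with $\Lambda$ lower triangular and with nonnegative diagonal. Then $S_n=\Lambda Y(n)+O(n^{1/(8m)})$. Put $\pi_i(\theta)=\sum_j\Lambda_{ji}\theta^j$. The error on $I_n$ is $O(n^{1/(8m)}r_n)\to0$. Full rank makes the first three diagonal entries of $\Lambda$ positive. ∎

### 7.2 Proof of Proposition 6

Write $\tau=\tau_n$, and note that $\sqrt n\,\tau^3=n\tau^{2m}=\tau^{6-2m}\to\infty$.

*Step 1: the target coefficients.* Parametrise $y$ by
$$y_1=v_1\sqrt n\,\tau^2,\quad y_2=v_2\sqrt n\,\tau,\quad y_3=v_3\sqrt n,\quad y_i=z_i\sqrt n\ \ (i\ge4),$$
where $|z_i|\le1$. Then $\Pi(s)=\tau^{2m-6}P_{n,y}(\tau s)$ is given by
$$\Pi(s)=\sum_{i\le3}v_i\tau^{-i}\pi_i(\tau s)+\sum_{i\ge4}z_i\tau^{-3}\pi_i(\tau s)-\tau^{-2m}T(\tau s).\tag{4}$$
This is a polynomial in $(s,\tau,v,z)$. At $\tau=0$ it equals $\sum_{i\le3}e_iv_is^i-bs^{2m}$.

Put $\alpha=a_n/\tau\to0$, and define $t$ by $e^t\sqrt{m-1}=q/(1-q)$. For $\beta\in[1,1+1/m]$ impose
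$$\Pi'(\alpha)=0,\qquad\Pi'(\beta)=0,\qquad\Pi(\alpha)-\Pi(\beta)=t\,\tau^{2m-6}.\tag{5}$$
These are three linear equations for $v$, with coefficients polynomial in $(\alpha,\tau,\beta,z)$. At $\alpha=\tau=0$ their determinant is $\pm e_1e_2e_3\beta^4\ne0$, and their solution gives
$$\Pi_0(s)=-bs^2\left[s^{2m-2}-\beta^{2m-2}-(2m-2)\beta^{2m-3}(s-\beta)\right].$$
So for large $n$ the system (5) has a unique solution $v(\beta,z)$. It converges to the limiting solution uniformly, together with its derivative in $\beta$. In the limit $e_3v_3=b(2m-2)\beta^{2m-3}$. Hence, for large $n$,
$$|v(\beta,z)|\le C,\qquad\partial v_3/\partial\beta\ge c.\tag{6}$$

*Step 2: the shape at a target.* By strict convexity of $s^{2m-2}$, the polynomial $\Pi_0$ is negative except at $0$ and $\beta$, where it vanishes. Also
$$\Pi_0''(0)=-2b(2m-3)\beta^{2m-2},\qquad\Pi_0''(\beta)=(m-1)\Pi_0''(0).$$
The difference $\Pi-\Pi_0$ tends to zero on compact sets with all its derivatives, uniformly in $(\beta,z)$. For $|s|\ge1$ and $\tau s\in I_n$, (4) gives $\Pi(s)\le C|s|^3-\frac b2s^{2m}$. This is below $-s^2$ outside a fixed compact set.

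Laplace's method therefore applies, uniformly in $(\beta,z)$, to the density on $I_n$ proportional to $e^{P_{n,y}}$. By (5) its peaks are exactly at $a_n$ and $\beta\tau$. Their scales are asymptotic to $\sigma_n$ and $\sigma_n'$, and their masses are asymptotically in the ratio $e^t\sqrt{m-1}$. So this density satisfies (2).

Changing $y_1$ and $y_2$ by at most $1$ changes $P_{n,y}$ by $O(r_n)$ on $I_n$. Also $f_0=f_0(0)(1+o(1))$ on $I_n$. By Lemma 14, it now suffices to show that, with positive probability, $Y(n)$ is infinitely often such a perturbation of a target with $\beta\in H_n$.

*Step 3: recurrence.* We use a second moment argument that is classical for planar walks; compare [7].

Put $z_i=Y_i(n)/\sqrt n$ for $i\ge4$. Let $B_n$ be the event that all $|z_i|\le1$ and that $Y_3(n)/\sqrt n=v_3(\beta,z)$ for some $\beta\in H_n$. By (6) this $\beta$ is unique, and we call it $\beta_n$. Again by (6), the set $v_3(H_n,z)$ lies in a fixed bounded interval and has measure at least $c$. Hence $\mathbb P(B_n)\ge c$.

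On $B_n$ let $\zeta_n=(y_1,y_2)$ be the target determined by $(\beta_n,z)$. Then $|\zeta_n|\le\sqrt n$ for large $n$. Define
$$E_n=B_n\cap\{|(Y_1(n),Y_2(n))-\zeta_n|\le1\}.$$
The events $B_n$ and the targets $\zeta_n$ depend only on the coordinates $Y_3,Y_4,\dots$. These are independent of the planar walk $(Y_1,Y_2)$. Conditioning on their whole paths gives
$$\frac cn\le\mathbb P(E_n)\le\frac1{2n},\qquad\mathbb P(E_n\cap E_{n'})\le\frac1{4n(n'-n)}\quad(n<n').$$

Let $V_i$ count the $n$ in the $i$th block for which $E_n$ occurs. Then $\mathbb EV_i\ge c\log N_i$ and $\mathbb EV_i^2\le C\log^2N_i$, with constants depending on $\delta$. The Cauchy–Schwarz inequality gives $\mathbb P(V_i\ge1)\ge c^2/C$ for all large $i$. By the reverse Fatou lemma, $V_i\ge1$ for infinitely many $i$ with positive probability. ∎

### 7.3 Proof of Theorem 7

**Part (i).** We may assume $\Delta_K<\varepsilon<1$, and we prove $D\le2\varepsilon$.

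Let $U(r)$ be the average of $u$ over $[-r,r]$. For small $r$, a single $\gamma$ satisfies both $\gamma U(r^K)\ge1-\varepsilon$ and, by the covering in Lemma 4, $\gamma U(r)\le4$. So $U$ is positive and $U(r^K)\ge cU(r)$. Iterating gives
$$U(r)\ge(\log(1/r))^{-C}\quad\text{for small }r.\tag{7}$$

Take $\eta>0$ small, let $\rho$ be as in Lemma 14(ii), and put $w=(2\rho)^K$. Let $M=\max L_n\ge0$ and $\mathcal H=\{L_n\ge M-n^\eta\}$. Since $n\rho^{2m}\ge n^{2\eta}$, we have $\mathcal H\subseteq[-\rho,\rho]$ for large $n$.

By Lemma 14(i) and Taylor's formula, on $[-2\rho,2\rho]$,
$$|L_n''|\le C(n^{1/2+\eta}+n\rho^{2m-2})\le Cn^{2\eta}\rho^{-2m}.$$
For $\theta\in\mathcal H$, the inequalities $L_n(\theta\pm\rho^m)\le L_n(\theta)+n^\eta$ then give $|L_n'(\theta)|\le Cn^{2\eta}\rho^{-m}$. Since $K>m$, we can choose $\eta$ so that $n^{2\eta}\rho^{K-m}\to0$. Then $L_n$ varies by $o(1)$ on each interval of radius $w$ that meets $\mathcal H$.

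Tile the line by intervals of radius $w$, and let $J$ be the union of the tiles that meet $\mathcal H$. For large $n$ there is a $\gamma$ such that $|\gamma u-1|$ has average at most $\varepsilon$ on every interval of radius $w$ centred in $[-2\rho,2\rho]$.

On each tile of $J$, the density $f_n$ is constant up to a factor $1+o(1)$. So $|\gamma u-1|$ has mean at most $\varepsilon+o(1)$ under $F_n(\cdot\,|J)$. Normalising $\gamma uf_n$ at most doubles this error. Hence the two posteriors conditioned on $J$ are within $2\varepsilon+o(1)$ of each other.

Outside $J$ we have $L_n\le M-n^\eta$. The tile containing a maximiser contributes at least $cwe^M$ to $\int f_0e^{L_n}$, and at least $cwe^M/\gamma$ to $\int g_0e^{L_n}$. By (7), $\gamma\le2/U(w)\le(\log n)^C$. Thus $F_n(J)\to1$ and $G_n(J)\to1$, which proves (i).

**Part (ii).** Let $0<\varepsilon<\Delta_K/2$, and choose $\rho_i\to0$ with $\Delta(\rho_i,\rho_i^K)>2\varepsilon$. Choose $\lambda$ and $\delta>0$ with
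$$K/(m-2)<\lambda<\lambda(1+\delta)<1.$$
Put $N_i=\lceil\rho_i^{-\lambda(4m-6)}\rceil$, and pass to a subsequence so that the blocks are disjoint. For $n$ in the $i$th block set
$$w=\frac{\tau_n^{m-2}}{e\sqrt{2b(2m-3)}},\qquad w'=\frac w{\sqrt{m-1}}.$$
Uniformly over the block, $\rho_i=o(\tau_n)$ and $w=o(\rho_i^K)$. Lemma 4 gives $\Delta(2\rho_i,w)>\varepsilon$.

Let $\mathcal E(a,\gamma)$ be the average of $|\gamma u-1|$ over $[a-w,a+w]$. It is convex in $\gamma$, and $\varepsilon<1$, so
$$C_a=\{\gamma\ge0:\mathcal E(a,\gamma)\le\varepsilon\}$$
is a compact interval in $(0,\infty)$, possibly empty. The sets $C_a$ with $|a|\le2\rho_i$ have no common point. Being compact intervals, two of them are therefore disjoint.

Let $\Gamma(\beta)$ be the average of $u$ over $[\beta\tau_n-w',\beta\tau_n+w']$. For each $\beta$, one of the two disjoint intervals omits $1/\Gamma(\beta)$, where $1/0=\infty$. So we can choose $a_n$ with $|a_n|\le2\rho_i$ such that
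$$H_n=\{\beta\in[1,1+1/m]:1/\Gamma(\beta)\notin C_{a_n}\}$$
has measure at least $1/(2m)$.

Apply Proposition 6 with $q=1/2$. We have $w\le\sigma_n\le ew$ and $\varphi(1)/e>1/12$. So eventually along the subsequence, $f_n\ge1/(24w)$ within $w$ of $a_n$, and $f_n\ge1/(24w')$ within $w'$ of $\beta_n\tau_n$. These two intervals are disjoint. Near $0$ we have $g_n/f_n=\gamma u$ for some $\gamma>0$. Therefore
$$d_V(f_n,g_n)\ge(x+y)/12,\qquad\text{where }x=\mathcal E(a_n,\gamma),\quad y=|\gamma\Gamma(\beta_n)-1|.$$
If $y<1/2$, then
$$\varepsilon<\mathcal E\bigl(a_n,1/\Gamma(\beta_n)\bigr)\le\frac{x+y}{1-y}\le2(x+y).$$
So in either case $x+y\ge\varepsilon/2$. Since $D$ is constant, $D\ge\varepsilon/24$. Now let $\varepsilon\uparrow\Delta_K/2$. ∎

### 7.4 Proof of Theorem 9

We first show that the posteriors live on an annulus.

**Lemma 15** *Let the model have order $2m$, let (1) hold, and fix $0<\eta<1/(4m)$. Almost surely there are radii $R_n\le r_n$ such that the sets $A(R_n,\kappa_n+17m\eta)$ have probability tending to one under both $F_n$ and $G_n$. Here $\kappa_n=1$ if $|S_{n,1}|\ge n^{1/2-\eta}$, and $\kappa_n=\max(1,m-2)$ otherwise.*

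**Proof.** Write $P=P_n=\sum_jc_j\theta^j$. By Lemma 14(i), for large $n$,
$$|c_j|\le n^{1/2+\eta}\ \ (j<2m),\qquad c_{2m}=-(b+o(1))n,\qquad c_j=O(n)\ \ (j>2m).$$
Let $\mu$ be the law on $I_n$ with density proportional to $e^P$, and let $M=\max_{I_n}P\ge0$. Since $|P'|\le Cn$, the density of $\mu$ is at most $Cne^{P-M}$.

Divide $I_n$ into the shells $\{r/2<|\theta|\le r\}$, where $r=2^{-k}r_n$. Call $r$ *heavy* if its shell has $\mu$-mass at least $n^{-\eta}$. A heavy shell contains a point where $P\ge M-2\log n$.

The interval $|\theta|\le n^{-2}$ has mass $O(1/n)$, and $O(\log n)$ shells cover the rest of $I_n$. So the heavy shells carry all but $O(n^{-\eta}\log n)$ of $\mu$. By (1), reweighting by $e^h$ changes this estimate only by a power of $\log n$. With Lemma 14, it follows that the heavy shells have probability tending to one under both $F_n$ and $G_n$.

It suffices to prove that, for large $n$, any heavy radii $r'\le r$ satisfy
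$$r'\ge n^{-4\eta}r^{\kappa_n}.\tag{8}$$
Indeed $n^{-4\eta}\ge r^{16m\eta}$, so we can then take $R_n$ to be the largest heavy radius.

Inequality (8) is immediate if $t:=r'n^{3\eta}>r/2$. Suppose then that $t\le r/2$, and take all limits below along the $n$ for which this happens. Put $\|P\|_x=\sum_j|c_j|x^j$, so that $\|P\|_{\lambda x}\ge\lambda\|P\|_x$ for $\lambda\ge1$.

We have $\|P\|_{r'n^{2\eta}}\ge1$. Otherwise the density of $\mu$ would be constant up to a factor $e^2$ on $|\theta|\le r'n^{2\eta}$, and $r'$ would not be heavy. Hence $\|P\|_t\ge n^\eta$. Also
$$M\le\|P\|_{r'}+2\log n\le n^{-3\eta}\|P\|_t+2\log n .$$
Thus $M+\log n=o(\|P\|_x)$ uniformly for $x\in[t,r_n]$.

For such $x$, consider the polynomials $s\mapsto P(xs)/\|P\|_x$. Their coefficients are bounded, and every limit of them is nonpositive on $[-1,1]$ and vanishes at $0$. Such a limit has zero linear coefficient and nonpositive quadratic coefficient. Therefore
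$$|c_1|x+\max(c_2,0)x^2=o(\|P\|_x).\tag{9}$$

Now take $\theta$ in the shell of $r$ with $P(\theta)\ge-2\log n$, and put $x=|\theta|\ge t$. In the sum $P(\theta)+\|P\|_x$ the terms of degree $2m$ cancel. The terms of higher degree are $o(nx^{2m})=o(\|P\|_x)$. So (9) gives
$$(1-o(1))\|P\|_x\le2\sum_{3\le j<2m}|c_j|x^j.$$
This is impossible if $m=1$. If $m\ge2$, it gives
$$\|P\|_x\le Cn^{1/2+\eta}x^3.\tag{10}$$
If $|c_1|=|S_{n,1}|\ge n^{1/2-\eta}$, then (10) forces $x^2\ge cn^{-2\eta}$. This contradicts $x\le r_n$. So only the case $m\ge2$ with $\kappa_n=\max(1,m-2)$ remains.

Since $\|P\|_x\ge cnx^{2m}$, (10) implies $\sqrt n\le Cn^\eta x^{3-2m}$. Substituting this into (10) gives $\|P\|_x\le Cn^{2\eta}x^{6-2m}$. Now apply (9) at $t$:
$$n^\eta\le\|P\|_t\le2\sum_{j\ge2}|c_j|t^j\le2(t/x)^2\|P\|_x\le Cn^{2\eta}t^2x^{4-2m}.$$
Hence $t\ge cn^{-\eta/2}r^{m-2}$, and (8) follows. ∎

**Upper bound and convergence in probability.** Condition both posteriors on the annulus of Lemma 15. Updating and conditioning leave $d^L$ unchanged, so (3) gives, almost surely,
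$$d_V(f_n,g_n)\le2\tanh\bigl(\omega(\kappa_n+17m\eta)/4\bigr)+o(1).$$
Since $\kappa_n\le\kappa$ and $\omega$ is continuous, letting $\eta\to0$ gives $D\le2\tanh(\omega(\kappa)/4)$.

By full rank and the central limit theorem, $\mathbb P(\kappa_n=1)\to1$. Since $\omega(1)=0$, the same bound shows that $d_V(f_n,g_n)\to0$ in probability.

**Lower bound.** We may assume that $\omega:=\omega(\kappa)>0$, so that $m\ge4$ and $\kappa=m-2$. Tameness gives $h(\theta)-h(-\theta)\to0$. So there are positive $\theta_i\le\theta_i'\to0$ with
$$|h(\theta_i')-h(\theta_i)|\to\omega,\qquad\log\theta_i/\log\theta_i'\to\lambda\in[1,\kappa].$$
Tameness and $\omega>0$ force $\lambda>1$. Passing to a subsequence, suppose that $h(\theta_i')>h(\theta_i)$. The other case follows by exchanging the roles of the two peaks.

Fix $\delta>0$. Apply Proposition 6, after thinning the blocks so that they are disjoint, with
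$$N_i=\lceil(\theta_i')^{-(4m-6)}\rceil,\quad a_n=\tau_n^\lambda,\quad H_n=[1,1+1/m],\quad q=\frac{e^{\omega/2}}{1+e^{\omega/2}}.$$
For a large fixed $R$ put
$$A_n=\{|\theta-a_n|\le R\sigma_n,\ |\theta|\ge\sigma_n/R\},\qquad A_n'=\{|\theta-\beta_n\tau_n|\le R\sigma_n'\}.$$
By (2), along the subsequence $F_n(A_n)$ and $F_n(A_n')$ are eventually within $O(1/R)$ of $q$ and $1-q$.

Since $1<\lambda\le\kappa$, we have $|\theta|\asymp\tau_n^\lambda$ on $A_n$ and $|\theta|\asymp\tau_n$ on $A_n'$. In the $i$th block, $1\le\log\tau_n/\log\theta_i'\le1+\delta+o(1)$. So $h$ is within $\varpi(2\delta)+o(1)$ of $h(\theta_i)$ on $A_n$, and of $h(\theta_i')$ on $A_n'$. Consequently
$$G_n(A_n)\le\frac{G_n(A_n)}{G_n(A_n)+G_n(A_n')}\le\frac{F_n(A_n)}{F_n(A_n)+F_n(A_n')\,e^{\omega-2\varpi(2\delta)-o(1)}}.$$

Finally, $d_V(f_n,g_n)\ge2(F_n(A_n)-G_n(A_n))$, and $D$ is constant. Letting $R\to\infty$ and $\delta\to0$ gives
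$$D\ge2\left(q-\frac q{q+(1-q)e^\omega}\right)=2\,\frac{e^{\omega/2}-1}{e^{\omega/2}+1}=2\tanh\frac\omega4 .\qquad∎$$

## References

[1] Berk, R.H. (1966) "Limiting behavior of posterior distributions when the model is incorrect" Ann. Math. Statist. 37, 51–58.

[2] Blackwell, D. and Dubins, L. (1962) "Merging of opinions with increasing information" Ann. Math. Statist. 33, 882–886.

[3] Carvalho, C.M., Polson, N.G. and Scott, J.G. (2010) "The horseshoe estimator for sparse signals" Biometrika 97, 465–480.

[4] Cohen, S.N. and Fausti, E. (2023) "Hyperbolic contractivity and the Hilbert metric on probability measures" arXiv:2309.02413.

[5] DeRobertis, L. and Hartigan, J.A. (1981) "Bayesian inference using intervals of measures" Ann. Statist. 9, 235–244.

[6] Einmahl, U. (1989) "Extensions of results of Komlós, Major, and Tusnády to the multivariate case" J. Multivariate Anal. 28, 20–68.

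[7] Erdős, P. and Taylor, S.J. (1960) "Some problems concerning the structure of random walk paths" Acta Math. Acad. Sci. Hungar. 11, 137–162.

[8] Freedman, D.A. and Diaconis, P. (1982) "On inconsistent M-estimators" Ann. Statist. 10, 454–461.

[9] Jin, D.J. (2026) "Singular equilibrium and selection of narratives" arXiv:2610.11615.

[10] Miller, J.W. (2021) "Asymptotic normality, concentration, and coverage of generalized posteriors" J. Mach. Learn. Res. 22; arXiv:1907.09611.

[11] Reeds, J.A. (1985) "Asymptotic number of roots of Cauchy location likelihood equations" Ann. Statist. 13, 775–784.

[12] Smith, J.Q. (2007) "Local robustness of Bayesian parametric inference and observed likelihoods" Department of Statistics, University of Warwick.

[13] Smith, J.Q. and Daneshkhah, A. (2010) "On the robustness of Bayesian networks to learning from non-conjugate sampling" Int. J. Approx. Reason. 51, 558–572.

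[14] Smith, J.Q. and Rigat, F. (2012) "Isoseparation and robustness in parametric Bayesian inference" Ann. Inst. Statist. Math. 64, 495–519.

[15] Xu, H., He, F. and Moka, S. (2026) "Beyond global divergences: a local-mass perspective on Bayesian inference" arXiv:2606.27090.
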